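# TRUTHFUL DATA PROCUREMENT VIA COMPLETING THE SQUARE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The GRADES auction (Anonymous, 2026) buys regression data from sellers with private costs. Its main theorem says that the auction is truthful, individually rational, efficient, and $(1-e^{-\delta},1)$-approximate in welfare. How much machinery does this take? The existing proof combines block Woodbury estimates, an imported analysis of distorted greedy, and an imported conversion from algorithms to auctions. We prove the full theorem from scratch. The bound on the submodularity ratio follows from completing a square and the triangle inequality. The welfare bound follows because a greedy move is no worse than a random one. A single threshold formula gives both truthfulness and the running time. We also recover the label incentive and the extension to general surrogates.

## 1 INTRODUCTION

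A buyer training a predictor can often see a seller's features before paying for the labels. Under least squares, the features already determine the expected benefit of a purchase. Anonymous (2026), henceforth *the source paper*, builds the GRADES auction on this fact. Why does that auction work?

The source paper's answer, its Theorem 2.2, rests on three components.

- **Approximate submodularity.** The Woodbury identity gives a formula for the gain from a set of sellers. Two block matrices in that formula are then compared with their diagonal blocks. The bound also needs trace inequalities and the fact that inversion reverses the semidefinite order.
- **Distorted greedy.** The welfare bound is Theorem 3 of Harshaw et al. (2019). Its proof computes the increment of a potential in two cases, bounds the best score in a second lemma, and sums a geometric series.
- **Conversion to an auction.** Truthfulness is taken from Theorem 4.3 of Deng et al. (2025), which in turn uses the characterization of Myerson (1981).

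**Our results.** We prove the same theorem, for the same mechanism and parameters, without invoking any of these results (Theorem 2.2). Two changes of viewpoint shorten the proof.

First, we never compute how an inverse changes. Up to scale, the negated prediction variance at a test point is the minimum of a quadratic to which each seller adds one squared norm. Evaluating the new quadratic at the old minimizer bounds the gain from a set. Evaluating the old quadratic at the new minimizer writes the gain from one seller as a sum of two squares. The triangle inequality links the two (Lemma 2.3). The argument uses only vector norms, treats datasets exactly like single records, and proves monotonicity along the way.

Second, we track the value still missing relative to a benchmark set $T$. In expectation, a random move toward $T$ shrinks this gap by the factor $1-\delta/k$ and costs at most $c(T)/k$. The distortion cancels that factor exactly. The analysis becomes one inequality applied $k$ times, with no increment identity, case split, or geometric series (Lemma 2.4).

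For incentives, we observe that the formula used to compute the payments already proves truthfulness (Lemma 2.5). We also cover the source paper's label incentive and meta-theorem (Theorems 2.6 and 3.1), and extend the welfare bound to fractional benchmarks (Proposition 3.2). Its hardness theorem is a separate result, which we do not revisit.

### RELATED WORK

**Submodularity ratios in experimental design.** The ratio is due to Das & Kempe (2018). Bian et al. (2017) and Harshaw et al. (2019) bound it for A-optimal design, and the source paper obtains the leverage bound reproved here. For single records, Mussmann (2026) proves the same bound for the reciprocal of the risk. That proof uses a trace Cauchy–Schwarz inequality, the Sherman–Morrison formula, and monotonicity of the inverse. Our intermediate quantity, summed over test points, is up to scale the trace that appears in these last two proofs. The difference lies in how we compare it with the gains.

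The variational formula for $x^\top M^{-1}x$ is classical (Boyd & Vandenberghe, 2004). Elenberg et al. (2018) bound a submodularity ratio by comparing optimizers in a different setting, where the chosen set is the support of the variable.

**From random choices to greedy algorithms.** Gap contraction and averaging over the benchmark go back to Nemhauser et al. (1978). Distortion was introduced by Feldman (2018). The closest analysis to ours is that of Harshaw et al. (2019): with their potential $\Phi_t$, ours is $\phi_t\,g(T)-\Phi_t$. Lemma 2.4 is therefore their theorem, and this shift is what shortens its proof. Reading a greedy rule as a derandomization is the method of Raghavan (1988) and Young (1995). Potentials that include the benchmark's value also appear in Du (2022).

**From thresholds to payments.** Threshold payments are due to Vickrey (1961) and Myerson (1981). Rerunning the greedy rule without a winner is the payment algorithm of Deng et al. (2025). The source paper records the resulting formula in its Eq. (10), where it serves to bound the running time. Our computation of the risk and our proof of the label incentive are the standard mean–variance calculations that the source paper also uses.

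## 2 PROCUREMENT FOR LEAST SQUARES

We recall the model and mechanism of the source paper, then state the results. All proofs are in the appendices.

### 2.1 THE GAME

A principal owns data $D_0=(X_0,y_0)$, where $X_0$ has full column rank $d$. She wants to predict the labels of test points $x_1,\dots,x_m\in\mathbb R^d$ and may buy from at most $k$ sellers. Seller $i\in[N]$ has public features $X_i\in\mathbb R^{n_i\times d}$, labels $y_i$, and a private cost $c_i>0$. Every label, including the test labels, has the form $x^\top\theta+\epsilon$ with independent noise $\epsilon\sim\mathcal N(0,\sigma^2)$.

Sellers first submit bids $\hat c_i>0$, which are independent of $\theta$ and of the noise. The mechanism then selects the winners. Each winner delivers labels $\hat y_i$, is paid $p_i$, and has utility $p_i-c_i$. Losers have utility zero.

The *cost incentive* holds if, whatever the others bid, bidding $c_i$ maximizes seller $i$'s expected utility and makes it non-negative. The expectation is over truthfully delivered labels. The *label incentive* holds if $\hat y_i=y_i$ maximizes each winner's expected payment.

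**Value and surrogate.** Let $\check\theta_S$ be the least-squares fit on the pooled data $D_S$ of the principal and the sellers in $S$. Write
$$\bar\ell(\vartheta)=\frac1m\sum_{q=1}^m\big(x_q^\top\vartheta-y_q^{\rm test}\big)^2,\qquad \ell(S)=\mathbb E\,\bar\ell(\check\theta_S).$$
The *value* of $S$ is $v(S)=\ell(\emptyset)-\ell(S)$. Its *welfare* is $v(S)-c(S)$, where $c(S)=\sum_{i\in S}c_i$. With
$$I(S)=X_0^\top X_0+\sum_{i\in S}X_i^\top X_i,\qquad A=\frac1m\sum_{q=1}^m x_qx_q^\top,$$
the *surrogate* is
$$\tilde v(S)=\sigma^2\operatorname{tr}\big(A[I(\emptyset)^{-1}-I(S)^{-1}]\big)=\frac{\sigma^2}{m}\sum_{q=1}^m x_q^\top\big[I(\emptyset)^{-1}-I(S)^{-1}\big]x_q. \tag{1}$$
We abbreviate $L\cup\{i\}$ to $L+i$ and write $g(i\mid L)=g(L+i)-g(L)$.

**Definition 2.1 (Submodularity ratio).** *At capacity $k$, the submodularity ratio of a monotone set function $g$ is the largest $\gamma\in[0,1]$ for which*
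$$\sum_{i\in S}g(i\mid L)\ge\gamma\,[g(L\cup S)-g(L)]$$
*whenever $S$ and $L$ are disjoint and $|S|\le k$.*

### 2.2 THE MECHANISM AND ITS GUARANTEES

Fix a distortion $\delta\in(0,1]$. Let $\phi_t=(1-\delta/k)^{k-t}$ for $0\le t<k$, and let $\phi_k=1$.

> **GRADES** (Anonymous, 2026).
>
> 1. **Report.** Collect the features and the bids.
> 2. **Allocate.** Start from $S_0=\emptyset$. In round $t=1,\dots,k$, give each $i\notin S_{t-1}$ the score $\phi_t\,\tilde v(i\mid S_{t-1})-\hat c_i$. If some score is positive, form $S_t$ by adding the highest scorer, with ties going to the smallest index. Otherwise let $S_t=S_{t-1}$.
> 3. **Deliver and pay.** Each $i\in S_k$ delivers labels and receives $\tau_i+b_i$. Here $\tau_i$ is the supremum of her winning bids given $\hat c_{-i}$, and $b_i$ is a quality score.

**Theorem 2.2 (Cost incentive and welfare; Theorem 2.2 of the source paper).** *Let $h_{\max}=\max_{i\in[N]}\lambda_{\max}(X_iI(\emptyset)^{-1}X_i^\top)$. The surrogate is monotone, and at every capacity $k$ its submodularity ratio satisfies $\gamma\ge1/(1+h_{\max})$. Suppose that $0<\delta\le\gamma$ and that $\mathbb E[b_i\mid X,\hat c]=0$ under truthful delivery. Then:*

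1. *GRADES satisfies the cost incentive.*
2. *Under truthful bids, $v(S_k)-c(S_k)\ge(1-e^{-\delta})\,v(T)-c(T)$ for every $T$ with $|T|\le k$.*
3. *GRADES runs in time $O\big(Nk^2(d^3+d^2\max_i n_i)\big)$.*

As in the source paper's count, the time bound covers the allocation and the critical bids, given $I(\emptyset)$ and $A$.

The proof has three steps. Only the first concerns regression.

**Lemma 2.3 (Sets versus single sellers).** *The surrogate is monotone, and for all $L,T\subseteq[N]$,*
$$\tilde v(T)-\tilde v(L)\le(1+h_{\max})\sum_{i\in T\setminus L}\tilde v(i\mid L).$$

**Lemma 2.4 (Greedy versus random).** *Run the allocation with truthful bids on any non-negative monotone $g$ whose submodularity ratio is at least $\delta$. Then for every $T$ with $|T|\le k$,*
$$g(S_k)-c(S_k)\ge(1-e^{-\delta})\,g(T)-c(T).$$

**Lemma 2.5 (Threshold).** *Run the allocation on any set function $g$, and fix $i$ and $\hat c_{-i}$. Let $R_0,\dots,R_k$ be the sets obtained when seller $i$ is left out. Let $\lambda_t$ be the score of the seller added in round $t$ of that run, or $0$ if none is added. Put*
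$$\tau_i^*=\max_{1\le t\le k}\big\{\phi_t\,g(i\mid R_{t-1})-\lambda_t\big\}. \tag{2}$$
*Then seller $i$ wins if $\hat c_i<\tau_i^*$ and loses if $\hat c_i>\tau_i^*$.*

The label incentive depends on the sellers' beliefs. Following the source paper, call their common prior *uninformative* if, for every $S$, the posterior of $\theta$ given $D_S$ is square-integrable with mean $\check\theta_S$.

**Theorem 2.6 (Label incentive; Theorem 2.6 of the source paper).** *Let $\vartheta_i$ be the least-squares fit on $D_0$ together with $(X_i,\hat y_i)$, and set*
$$b_i=\bar\ell(\check\theta_\emptyset)-\bar\ell(\vartheta_i)-\tilde v(\{i\}).$$
*Then $\mathbb E[b_i\mid X,\hat c]=0$ under truthful delivery. If the prior is uninformative, the label incentive holds whatever the other winners deliver.*

## 3 GENERAL SURROGATES AND BENCHMARKS

Lemmas 2.4 and 2.5 make no use of least squares, so they also yield the source paper's general statement.

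**Theorem 3.1 (Meta-theorem; Theorem 3.2 of the source paper).** *Let $v$ be any valuation. Let $\tilde v$ be a non-negative monotone surrogate that does not depend on the bids, has submodularity ratio at least $\delta$, and satisfies $\tilde v/\rho\le v\le\rho\tilde v$ for some $\rho\ge1$. Suppose that $|\mathbb E[b_i\mid X,\hat c]|\le\varepsilon$ under truthful delivery.*

*Then truthful bidding is within $2\varepsilon$ of optimal and gives expected utility at least $-\varepsilon$. Under truthful bids, for every $T$ with $|T|\le k$,*
$$\rho\,v(S_k)-c(S_k)\ge\rho^{-1}(1-e^{-\delta})\,v(T)-c(T).$$
*The mechanism evaluates $\tilde v$ at $O(Nk^2)$ sets and evaluates each winner's quality score once.*

For least squares, the benchmark need not be a set. It can be a weighted design, as in continuous relaxations of the V-objective (Lu et al., 2024). For $w\in[0,1]^N$, define $\tilde v(w)$ by Eq. (1) with $I(w)=X_0^\top X_0+\sum_iw_iX_i^\top X_i$.

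**Proposition 3.2 (Fractional benchmarks).** *In the setting of Section 2, suppose that $0<\delta\le1/(1+h_{\max})$ and that bids are truthful. For every $w\in[0,1]^N$ with $\sum_iw_i\le k$,*
$$v(S_k)-c(S_k)\ge(1-e^{-\delta})\,\tilde v(w)-\sum_iw_ic_i.$$

## REFERENCES

Anonymous. Truthful data procurement via experimental design. Under review at ICLR 2027, 2026.

A. A. Bian, J. M. Buhmann, A. Krause, and S. Tschiatschek. Guarantees for greedy maximization of non-submodular functions with applications. In *ICML*, 2017.

S. Boyd and L. Vandenberghe. *Convex Optimization*. Cambridge University Press, 2004.

A. Das and D. Kempe. Approximate submodularity and its applications: Subset selection, sparse approximation and dictionary selection. *JMLR*, 19(3):1–34, 2018.

Y. Deng, A. Karbasi, V. Mirrokni, R. Paes Leme, G. Velegkas, and S. Zuo. Procurement auctions via approximately optimal submodular optimization. In *ICML*, 2025. arXiv:2411.13513.

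D. Du. Lyapunov function approach for approximation algorithm design and analysis: with applications in submodular maximization. arXiv:2205.12442, 2022.

E. R. Elenberg, R. Khanna, A. G. Dimakis, and S. Negahban. Restricted strong convexity implies weak submodularity. *Annals of Statistics*, 46(6B), 2018.

M. Feldman. Guess free maximization of submodular and linear sums. arXiv:1810.03813, 2018.

C. Harshaw, M. Feldman, J. Ward, and A. Karbasi. Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications. In *ICML*, 2019. arXiv:1904.09354.

C. Lu, B. Huang, S. P. Karimireddy, P. Vepakomma, M. I. Jordan, and R. Raskar. Data acquisition via experimental design for data markets. In *NeurIPS*, 2024.

S. Mussmann. The approximation ratio for the risk of myopic Bayesian active learning for linear regression. arXiv:2607.06642, 2026.

R. B. Myerson. Optimal auction design. *Mathematics of Operations Research*, 6(1):58–73, 1981.

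G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming*, 14:265–294, 1978.

P. Raghavan. Probabilistic construction of deterministic algorithms: Approximating packing integer programs. *Journal of Computer and System Sciences*, 37(2):130–143, 1988.

W. Vickrey. Counterspeculation, auctions, and competitive sealed tenders. *Journal of Finance*, 16(1):8–37, 1961.

N. E. Young. Randomized rounding without solving the linear program. In *SODA*, 1995.

## A PROOFS FOR SECTION 2

### A.1 Proof of Theorem 2.2

*Ratio.* Lemma 2.3 gives monotonicity. Taking $T=L\cup S$ in it gives $\gamma\ge1/(1+h_{\max})$.

*Cost incentive.* By Lemma 2.5, a winner's critical bid is $\tau_i^*$, which does not depend on her own bid. Since $b_i$ has mean zero, her expected utility is $\tau_i^*-c_i$ if she wins and $0$ if she loses. By the same lemma, bidding $c_i$ secures the larger of these two numbers.

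*Welfare.* Let $\epsilon_i$ be the noise vector in $y_i$. The error
$$\check\theta_S-\theta=I(S)^{-1}\sum_{i\in S\cup\{0\}}X_i^\top\epsilon_i$$
has mean zero and covariance $\sigma^2I(S)^{-1}$, and it is independent of the test noise. Hence $\ell(S)=\sigma^2+\frac{\sigma^2}m\sum_qx_q^\top I(S)^{-1}x_q$, so $v=\tilde v$. This function is monotone and vanishes at $\emptyset$, so Lemma 2.4 applies.

*Running time.* By Eq. (2), the allocation and all critical bids take at most $k+1$ runs of $k$ rounds. Each round evaluates $\tilde v(L+i)$ for at most $N$ sellers, where $L$ is the current set. Given the stored matrix $I(L)$, one evaluation costs $O(d^2n_i+d^3)$. ∎

### A.2 Proof of Lemma 2.3

Both claims are preserved by sums, positive scaling, and additive constants. By Eq. (1), it suffices to prove them for $f(S)=-x^\top I(S)^{-1}x$, where $x$ is one test point.

Put $\|u\|_S^2=u^\top I(S)u$ and $z_S=I(S)^{-1}x$. Completing the square gives
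$$F_S(z):=\|X_0z\|^2+\sum_{i\in S}\|X_iz\|^2-2x^\top z\;=\;f(S)+\|z-z_S\|_S^2. \tag{3}$$
Thus $F_S$ has minimum value $f(S)$, attained at $z_S$.

*A set of sellers.* Evaluating $F_T$ at $z_L$ gives
$$f(T)-f(L)\le F_T(z_L)-F_L(z_L)\le\sum_{i\in T\setminus L}\|X_iz_L\|^2. \tag{4}$$

*One seller.* Let $i\notin L$ and $z=z_{L+i}$. Then $f(L+i)=F_L(z)+\|X_iz\|^2$, so Eq. (3) gives
$$f(i\mid L)=\|z_L-z\|_L^2+\|X_iz\|^2.$$
In particular, $f$ is monotone.

By the definition of $h_{\max}$, the matrix $X_iI(\emptyset)^{-1/2}$ has operator norm at most $\sqrt{h_{\max}}$. So $\|X_iu\|\le\sqrt{h_{\max}}\,\|u\|_\emptyset\le\sqrt{h_{\max}}\,\|u\|_L$ for every $u$. The triangle inequality, followed by Cauchy–Schwarz in $\mathbb R^2$, now yields
$$\|X_iz_L\|^2\le\Big(\sqrt{h_{\max}}\,\|z_L-z\|_L+\|X_iz\|\Big)^2\le(1+h_{\max})\,f(i\mid L). \tag{5}$$
Substitute Eq. (5) into Eq. (4). ∎

### A.3 Proof of Lemma 2.4

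Define
$$\Psi_t(S)=\phi_t\,[g(T)-g(S)]+c(S).$$
In round $t$, with $L=S_{t-1}$, seller $i$'s score is exactly $\Psi_t(L)-\Psi_t(L+i)$. Hence $S_t$ minimizes $\Psi_t$ among $L$ and the sets $L+i$.

Compare this with a random move. Let $L'=L+i$ with probability $1/k$ for each $i\in T\setminus L$, and let $L'=L$ otherwise. By Definition 2.1 and monotonicity, the expected gain in $g$ is at least $\frac\delta k[g(T)-g(L)]$. Therefore
$$\mathbb E\,[g(T)-g(L')]\le\Big(1-\frac\delta k\Big)[g(T)-g(L)],\qquad \mathbb E\,c(L')\le c(L)+\frac{c(T)}k. \tag{6}$$
Since $\phi_t\ge0$ and $(1-\delta/k)\phi_t=\phi_{t-1}$,
$$\Psi_t(S_t)\le\mathbb E\,\Psi_t(L')\le\Psi_{t-1}(S_{t-1})+\frac{c(T)}k.$$
After $k$ rounds, using $g\ge0$ and $\phi_0\le e^{-\delta}$, we obtain
$$g(T)-g(S_k)+c(S_k)=\Psi_k(S_k)\le\Psi_0(\emptyset)+c(T)\le e^{-\delta}g(T)+c(T).\qquad∎$$

### A.4 Proof of Lemma 2.5

Ties follow a fixed order, so removing a seller who is not chosen in a round does not change that round's outcome. The runs with and without $i$ therefore agree until $i$ is chosen.

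If she is still unchosen at the start of round $t$, her score is $\phi_t\,g(i\mid R_{t-1})-\hat c_i$. She is chosen if this exceeds $\lambda_t$, and is not chosen if it is below $\lambda_t$. A bid below $\tau_i^*$ thus wins no later than a round attaining the maximum in Eq. (2). A bid above $\tau_i^*$ loses in every round. ∎

### A.5 Proof of Theorem 2.6

Under truthful delivery, $\vartheta_i=\check\theta_{\{i\}}$. So $\mathbb E[b_i\mid X,\hat c]=v(\{i\})-\tilde v(\{i\})$, which is zero by Section A.1.

Given $D_{\{i\}}$, the test label $y_q^{\rm test}$ has mean $x_q^\top\check\theta_{\{i\}}$ and finite variance. The expected squared error of a prediction is this variance plus the prediction's squared distance from the mean. Delivering $\hat y_i$ in place of $y_i$ therefore lowers the conditional expectation of $b_i$ by
$$\frac1m\sum_{q=1}^m\Big(x_q^\top(\vartheta_i-\check\theta_{\{i\}})\Big)^2=\frac1m\sum_{q=1}^m\Big(x_q^\top I(\{i\})^{-1}X_i^\top(\hat y_i-y_i)\Big)^2\ge0.$$
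This loss depends neither on $y_0$ nor on the other deliveries, and $\tau_i$ is fixed before delivery. Truthful delivery is thus optimal. ∎

## B PROOFS FOR SECTION 3

**Proof of Theorem 3.1.** Without the quality score, Lemma 2.5 makes truthful bidding optimal with non-negative utility, as in Section A.1. The score shifts the expected utility of each bid by at most $\varepsilon$, which gives both incentive claims.

For welfare, apply Lemma 2.4 to $\tilde v$, and use $\rho v(S_k)\ge\tilde v(S_k)$ and $\tilde v(T)\ge v(T)/\rho$. The number of evaluations is the one counted in Section A.1. ∎

**Proof of Proposition 3.2.** Define $f(w)$ and $F_w$ as in Section A.2, with weight $w_i$ on the term $\|X_iz\|^2$. Then $f(w)=\min_zF_w(z)\ge f(\emptyset)$, so $\tilde v(w)\ge0$. Because $w_i\le1$,
$$f(w)-f(L)\le F_w(z_L)-F_L(z_L)\le\sum_{i\notin L}w_i\|X_iz_L\|^2.$$
Apply Eq. (5), sum over the test points, and use $\delta(1+h_{\max})\le1$. This gives
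$$\delta\,[\tilde v(w)-\tilde v(L)]\le\sum_{i\notin L}w_i\,\tilde v(i\mid L).$$
Now let the random move be $L'=L+i$ with probability $w_i/k$ for each $i\notin L$, and $L'=L$ otherwise. Then Eq. (6) holds for $g=\tilde v=v$, with $\tilde v(w)$ in place of $g(T)$ and $\sum_iw_ic_i$ in place of $c(T)$. The rest of Section A.3 applies with the same substitutions. ∎
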